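# The Factor H Is Nearly Unavoidable in Adapting to a Reliable Network Path

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study routing in a leveled directed network with $H$ levels. Links fail from step to step, possibly in a correlated way, and the source learns only the first failed link on the path it tried. Awerbuch and Mansour gave an algorithm that, after polynomially many steps, is disconnected at most $H$ times as often as the best static path, up to a small additive term. We show that this factor is optimal up to $H^{o(1)}$, even for randomized algorithms with unlimited computing power. For every $\varepsilon\in(0,1)$ and all large $H$, we construct a series-parallel network with $O_\varepsilon(H^2)$ links, whose failures are independent and identically distributed over time, in which some path is down with probability at most $H^{-1+\varepsilon}$. Nevertheless, with high probability, any algorithm is disconnected in every one of its first $2^{H^{\Omega(\varepsilon^2)}}$ steps. For broadcast trees in networks with parallel links, we show that polynomial convergence forces a ratio of $\Omega(\sqrt H)$.

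## 1. INTRODUCTION

A source that sets up a circuit needs every link of the circuit to work. If the circuit fails, it matters little whether one link was down or a hundred. The natural cost of a path is therefore binary, and the natural goal is to be disconnected about as rarely as the best fixed path.

Awerbuch and Mansour [3] posed this problem for a source that receives a negative ack from the first failed link. Their algorithm competes with the *number* of failed links on the best path. One disconnection may involve all $H$ links of a path, so the resulting ratio for the binary cost is $H$.

They turned to the additive cost because optimizing the binary cost is NP-hard, even offline. This leaves a basic question. Is the factor $H$ only the price of efficient computation, or do the acks fail to carry the information needed to do better? There are reasons to expect the former. With full information and unlimited computation, an experts algorithm attains ratio 1 after polynomially many steps. With negative acks, the source can test any prefix of any path, and it can discover correlations between links by varying its path.

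We show that the information is missing. Any algorithm that converges in polynomially many steps has ratio $H^{1-o(1)}$, and reaching ratio $H^{1-\varepsilon}$ takes $2^{H^{\Omega(\varepsilon^2)}}$ steps. The proof uses no complexity assumption, and the failure distribution does not change over time.

The result also locates a threshold. If some path is down at most a $1/(2H)$ fraction of the time, the algorithm of [3] soon delivers a constant fraction of its messages. If we know only that some path is down at most an $H^{-1+\varepsilon}$ fraction of the time, then no algorithm can expect to deliver even one message in polynomially many steps.

**Related work.** Online routing with additive costs is well understood, even with end-to-end feedback alone [2, 7, 12]. Applied to the number of failed links, such guarantees again lose a factor of $H$ for the binary cost. The binary cost with first-failure feedback has been studied under the name of combinatorial cascading bandits [10, 13]. Those works assume that links fail independently of one another, so that taking logarithms makes the objective additive. In our instances the links are correlated within a step.

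Chen, Han and Wang [4] prove lower bounds for adversarial combinatorial bandits with non-linear rewards, where only the reward is observed. Goel, Karande, Tripathi and Wang [6] prove query lower bounds for shortest paths under general submodular costs. We too plant a solution that can be detected only by guessing many of its parts together. In our setting the cost must be an actual failure probability, and the location of the first failure must also reveal nothing. The offline problem is a labeled path problem; see [8] for its approximability.

Our first construction uses mixtures of product distributions with matching moments. This idea belongs to approximate inclusion–exclusion, introduced by Linial and Nisan [11]. Gao and Gao [5] recently used such mixtures to prove adaptive query lower bounds for estimating the size of a union. Our second construction uses a recursive series-parallel graph, similar to the diamond graphs of Imase and Waxman [9]. We know of no earlier lower bound on the competitive ratio in the model of [3] that applies to randomized algorithms with unlimited computation and grows with $H$.

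**Structure of this paper.** Section 2 gives the model and our results. Section 3 examines simple algorithms and adversaries. Section 4 collects the standard tools we need. Section 5 describes our constructions, and Section 6 analyzes them.

## 2. MODEL

### 2.1 The network description

**Network structure.** A *leveled network* is a directed graph with a source $s$ and a receiver $r$. Its edges are divided into levels $1,\dots,H$, and every path from $s$ to $r$ uses one edge of each level, in order. Parallel edges are allowed, as in [3]. We write $m$ for the number of edges. Unless stated otherwise, "path" means a path from $s$ to $r$.

Our bounds for paths also hold with bi-directional links when paths are limited to $H$ hops, since such paths cannot move backwards in our networks. Parallel edges can be removed from these bounds by subdividing each edge, which doubles $H$.

**Fault model.** At each time $t$ a set $F_t$ of edges is down. A path $R$ is down if it meets $F_t$. In that case $\mathtt{Bcost}(R,t)=1$, and otherwise $\mathtt{Bcost}(R,t)=0$.

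**Path acks.** Let $\mathrm{ack}(R,F)$ be the first level at which $R$ meets $F$, or $\infty$ if $R$ avoids $F$. A source that uses $R$ at time $t$ learns $\mathrm{ack}(R,F_t)$.

**Notations.** $\mathtt{Bcost}(P)$ and $\mathtt{Bcost}(ALG)$ denote the average cost, over $T$ steps, of a fixed path and of an algorithm. Logarithms are to base 2.

### 2.2 Statement of the problem

**End-to-end path selection.** At each time the algorithm chooses a path, based on the earlier acks and on its own random coins. It knows the network and $T$, and its computation is unrestricted.

DEFINITION 2.1. *An algorithm is $\alpha(H)$-competitive after $T(H,m)$ steps if, for every leveled network and every failure sequence of length $\lceil T(H,m)\rceil$,*
$$E[\mathtt{Bcost}(ALG)]\le \alpha(H)\cdot\min_P \mathtt{Bcost}(P)+\tfrac14 .$$

Allowing an additive term as large as $1/4$ only strengthens a lower bound. Theorem 2.2 of [3] gives an algorithm that is $H$-competitive after $m^{O(1)}$ steps. Its additive term tends to zero as $T$ grows.

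**Broadcast source tree.** Here the algorithm chooses a spanning tree rooted at $s$. It learns which nodes the message reached, and it pays the number of nodes not reached. The algorithm of [3] has ratio $H$ for this problem too.

### 2.3 Our results

In our instances a secret $\theta$ is drawn once. The sets $F_1,F_2,\dots$ are then drawn independently from a distribution $\mu_\theta$. The algorithm knows the whole construction except for $\theta$. Probabilities are over $\theta$, the failures and the algorithm's coins. By averaging, each bound on an algorithm also holds for some fixed $\theta$.

THEOREM 2.2. *Let $H,k,\lambda\ge2$ be integers, and put*
$$\Lambda=2^{135\sqrt{\log H\,\log k}},\qquad D=\left\lceil\sqrt{\log H/\log k}\,\right\rceil .$$
*Assume $\Lambda\le H$. There is a series-parallel leveled network with $H$ levels and at most $H^2(\lambda D)^{D+1}$ edges, together with distributions $\mu_\theta$, such that:*

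1. *For every $\theta$, some path is down with probability at most $\Lambda/H$ under $\mu_\theta$.*
2. *For every algorithm and every $T$, we have $E[\mathtt{Bcost}(ALG)]\ge 1-2^{-k}-2kT\lambda^{-k}$.*
3. *The probability that an algorithm is connected in at least one of $T$ steps is at most $T(2^{-k}+2k\lambda^{-k})$.*

Two choices of parameters give the main consequences. The first concerns small networks and very long executions.

THEOREM 2.3. *Let $0<\varepsilon<1$ and $\delta=(\varepsilon/140)^2$. For all sufficiently large $H$ there is a series-parallel leveled network with $H$ levels and $O_\varepsilon(H^2)$ edges, together with distributions $\mu_\theta$, with the following properties. For every $\theta$, some path is down with probability at most $H^{-1+\varepsilon}$. Every algorithm is disconnected in all of its first $2^{H^\delta}$ steps, with probability at least $1-2^{-H^\delta}$.*

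In terms of the number of edges, the gap in Theorem 2.3 is $\Omega_\varepsilon(m^{(1-\varepsilon)/2})$. The second consequence allows the convergence time to depend arbitrarily on $H$.

THEOREM 2.4. *Let $C$ be a constant and $f$ any function. If an algorithm is $\alpha(H)$-competitive after $f(H)\,m^C$ steps, then for all sufficiently large $H$,*
$$\alpha(H)\ \ge\ H\cdot 2^{-O(\sqrt{\log H\log\log H})}.$$

Together with [3], this shows that the best ratio attainable with polynomial convergence is $H^{1-o(1)}$. For trees we obtain a weaker bound.

THEOREM 2.5. *Let $C$ be a constant and $f$ any function. Suppose a broadcast tree algorithm is run for $\lceil f(H)m^C\rceil$ steps, and that on every leveled network (parallel edges allowed) and every failure sequence its expected average cost is at most $\alpha(H)$ times that of the best static tree, plus $H/8$. Then $\alpha(H)=\Omega_C(\sqrt H)$.*

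We leave open whether the $H^{o(1)}$ loss can be removed, and where the ratio for trees lies between $\sqrt H$ and $H$. Our proofs do not cover the stronger feedback in which all failed edges of the chosen path are reported.

## 3. SIMPLE SOLUTIONS AND SIMPLE ADVERSARIES

An algorithm can always buy a better ratio with more steps.

CLAIM 3.1. *For every integer $b\ge1$ there is an algorithm that is $\lceil H/b\rceil$-competitive after $m^{O(b)}$ steps.*

PROOF. Divide the levels into groups of at most $b$ consecutive levels. Replace each subpath across a group by a single edge, which is down whenever the subpath is. The new network has $\lceil H/b\rceil$ levels and at most $Hm^b$ edges. Its acks can be computed from the original acks, so the algorithm of [3] applies. □

Thus ratio $O(H^{1-\varepsilon})$ is attainable after $2^{H^{\varepsilon+o(1)}}$ steps on networks of size polynomial in $H$. The stretched exponential in Theorem 2.3 therefore has the right form, although the two exponents differ.

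The simplest adversary keeps one secret path up and fails everything else. Negative acks defeat it quickly, since the source finds the path one level at a time. A successful adversary must make the *location* of the first failure uninformative. The following operation does this for an arbitrary failure set.

Consider a network with $N$ levels, and let $E_j$ be the set of edges at level $j$. For a set $X$ of edges define $X^0=X$, and for $1\le j\le N$ define
$$X^j=(E_j\setminus X)\ \cup\ \bigcup_{i>j}(X\cap E_i).$$
That is, we erase the failures before level $j$, complement them at level $j$, and keep them after level $j$.

CLAIM 3.2. *For every $X$ and every path $R$, the map $j\mapsto\mathrm{ack}(R,X^j)$ is a bijection from $\{0,\dots,N\}$ to $\{1,\dots,N,\infty\}$.*

PROOF. Let $i_1<\dots<i_p$ be the levels at which $R$ meets $X$, and put $i_0=0$ and $i_{p+1}=\infty$. For $0\le a\le p$, the index $j=i_a$ is mapped to $i_{a+1}$. Every other $j$ is mapped to itself. □

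When $j$ is uniform, the ack is uniform for every path, and so it reveals nothing. Of course, all paths are now equally bad. Our plan is to replace each edge by a small network in which a failure can be *faked*, so that it stops the algorithm's paths but spares the secret one. Real failures of the secret path will occur only when $j=0$, which has probability $1/(N+1)$.

## 4. TOOLS FROM TRADITIONAL FRAMEWORKS

We use the $k$-point Gauss–Legendre and Radau quadrature rules, rescaled to $[0,1]$.

THEOREM 4.1 ([14, Theorems 3.4.1, 3.4.2, 6.21.2], [1, 25.4.31]). *For every $k\ge2$ there are finitely supported probability distributions $\gamma$ and $\gamma'$ on $[0,1]$ such that*
$$E_{\rho\sim\gamma}[p(\rho)]=E_{\rho\sim\gamma'}[p(\rho)]=\int_0^1p(\rho)\,d\rho$$
*for every polynomial $p$ of degree at most $2k-2$. The support of $\gamma$ lies in $[1/(9k^2),1]$, and $\gamma'$ gives the point $0$ probability $1/k^2$.*

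The bound on the support comes from Bruns' inequality. The smallest Gauss node is $\sin^2(\phi/2)$ for an angle $\phi\in(\pi/(2k+1),\pi)$, so it exceeds $1/(2k+1)^2$.

The next definition describes what it means to hide a path.

DEFINITION 4.2. *An $(\eta,\beta)$-disguise consists of a leveled network, a random secret $\theta$, and a distribution $c$ on acks that does not depend on $\theta$. Each $\theta$ determines a hidden path $P_\theta$, a distribution $\mu_\theta$ on failure sets, and a set of paths called blind. We require:*

- *(a) $P_\theta$ is down with probability at most $\eta$ under $\mu_\theta$.*
- *(b) If $R$ is blind for $\theta$ and $F\sim\mu_\theta$, then $\mathrm{ack}(R,F)$ has distribution $c$.*
- *(c) For every fixed path $R$, the probability over $\theta$ that $R$ is not blind is at most $\beta$.*

*The disguise is sealed if $c(\infty)=0$.*

The usual indistinguishability argument turns a disguise into a lower bound.

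LEMMA 4.3. *Run any algorithm for $T$ steps against an $(\eta,\beta)$-disguise. Its sequence of acks is within total variation distance $T\beta$ of $T$ independent samples from $c$. Consequently, $E[\mathtt{Bcost}(ALG)]\ge1-c(\infty)-T\beta$, and the probability that the algorithm is ever connected is at most $T(c(\infty)+\beta)$.*

PROOF. By averaging, we may fix the algorithm's coins. Consider an ideal execution, in which the acks $y_1,\dots,y_T$ are independent samples from $c$, independent of $\theta$. The paths chosen in this execution are independent of $\theta$. By (c), they are all blind with probability at least $1-T\beta$.

Take any outcome $(\theta,y_1,\dots,y_T)$ for which all the chosen paths are blind. By (b), it has probability $\Pr[\theta]\prod_t c(y_t)$ in both the ideal and the real execution. The two distributions therefore agree on a set of mass at least $1-T\beta$. The remaining statements follow, since an ideal step is connected with probability $c(\infty)$. □

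## 5. OUR CONSTRUCTIONS

We first build a sealed disguise on a chain. Its hidden path is down with probability $\eta$, and its length is about $\eta^{-2}$, up to factors polynomial in $k$. By itself, this gives a ratio near the square root of the length.

We then use the chain to fake failures in a much larger network, called the *skeleton*, which has $N$ levels. For the faking to go unnoticed, a failure observed at a hidden skeleton edge must be real with probability exactly $\eta$. This must hold whichever blind path led to the edge. The skeleton is designed so that all these real failures fit inside the single event $j=0$, with $1/\eta$ only subpolynomial in $N$. The final network then has $N^{1+o(1)}$ levels, and its hidden path is down with probability about $1/N$.

### 5.1 Notations

Fix integers $k,\lambda\ge2$, and let $\gamma,\gamma'$ be as in Theorem 4.1. The parameter $k$ is the number of correct guesses a path must make to learn anything. The parameter $\lambda$ controls how hard it is to guess.

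### 5.2 The chain

Let $g\ge2$ be an integer, and put
$$\eta=1/g,\qquad n=36k^6g^2,\qquad \tau=\frac1{3k^2\sqrt n}.$$
Let $A$ and $B$ be the images of $\gamma'$ and $\gamma$, respectively, under the map $x\mapsto\tau+(1-\tau)x$. They give the same expectation to every polynomial of degree at most $2k-2$. Define
$$u=E_A[1/\rho],\qquad v=E_B[1/\rho],\qquad w=E_A[1/\rho^2].$$
By Theorem 4.1,
$$u\ge\frac1{k^2\tau},\qquad v\le9k^2,\qquad w\le \frac u\tau. \tag{1}$$
In particular, $v/u\le9k^4\tau=\eta/(2k)<1$.

**A segment.** A segment has $n$ levels, each consisting of $\lambda kn$ parallel edges. The secret selects one *hidden edge* at each level, uniformly and independently. To *block* a level means to fail all its edges except the hidden one. A path has a *hit* at a level if it uses the hidden edge there.

The failures of a segment are drawn by choosing one of the following experiments, with probability proportional to its weight.

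- **Type 1.** For each $\rho$ in the support of $A$, with weight $A(\rho)/\rho^2$: fail each hidden edge independently with probability $\rho$.
- **Type 2.** For each level $a$ and each $\rho$ in the support of $B$, with weight $B(\rho)/\rho$: block level $a$, and fail each hidden edge after level $a$ independently with probability $\rho$.
- **Type 3.** For each level $a$, with weight $u-v$: block level $a$.

The total weight is $w+nu$.

**The network $\Gamma$.** Connect $k$ segments in series, with independent secrets and independent failures. Append one final edge, which fails exactly when at least one segment drew Type 1 or Type 2. The hidden path consists of the hidden edges and the final edge. A path is blind if it has fewer than $k$ hits in all the segments together.

The network $\Gamma$ has $\ell=kn+1\le37k^7g^2$ levels and at most $\lambda\ell^2$ edges.

### 5.3 The skeleton

Let $K\ge2$ and $D\ge1$ be integers, and put
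$$N=K^D,\qquad q=\lambda KD,\qquad \sigma=\frac1{2KD},\qquad g=8KD(9k^2)^D,\qquad \eta=1/g.$$

**The graph.** Let $S_0$ be a single edge. The graph $S_d$ consists of $K$ *bundles* in series. Each bundle consists of $q$ *branches* in parallel, and each branch is a copy of $S_{d-1}$. The skeleton is $S_D$. It has $N$ levels and $(Kq)^D$ edges.

The secret selects a *preferred* branch in every bundle, at every depth, uniformly and independently. The hidden skeleton path $P$ takes the preferred branch in every bundle that it enters.

An edge $e$ lies in $D$ nested bundles $I_1(e)\supset\dots\supset I_D(e)$. Let $W(e)$ be the set of bundles that precede some $I_d(e)$ in the series of $K$ bundles to which $I_d(e)$ belongs. Then
$$|W(e)|\le(K-1)D.$$
For any path $R$ through $e$, the part of $R$ before $e$ consists exactly of one crossing of each bundle in $W(e)$. Let $z(R,e)$ be the number of these bundles in which $R$ takes the preferred branch.

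The small size of $W(e)$ is the reason for using this graph. There may be almost $N$ levels before $e$, but only these few choices will matter.

**The random set $X$.** Toss a fair coin. On heads put $\rho=1$, and on tails draw $\rho$ from $\gamma$. Given $\rho$, assign a state to each bundle independently:

- *blocked*, with probability $\sigma$;
- *active*, with probability $(1-\sigma)\rho$;
- *idle*, with probability $(1-\sigma)(1-\rho)$.

The *exit edges* of a branch are its edges at its last level. Start with $X$ empty, and process each of the $K$ outermost bundles as follows.

- If the bundle is idle, do nothing.
- If it is blocked, add to $X$ the exit edges of all its non-preferred branches.
- If it is active, add to $X$ the exit edges of its preferred branch. Then, unless that branch is a single edge, process its $K$ outermost bundles recursively.

**Flags.** Flags indicate which failures will be real. For $e\in P$, let $U_e$ be the event that $I_1(e),\dots,I_D(e)$ are all active. This event implies $e\in X$. Put
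$$\pi_e=(1-\sigma)^{|W(e)|+D}\ \ge\ 1-\sigma KD=\tfrac12 .$$
Using fresh randomness, we flag $e$ in the following two cases, and in no others.

- If $U_e$ holds, the coin is heads, and no bundle of $W(e)$ is blocked, flag $e$ with probability $2\eta/\pi_e$.
- If $U_e$ holds, the coin is tails, and exactly one bundle of $W(e)$ is blocked, flag $e$ with probability $2\eta(1-\sigma)/(\pi_e\sigma\rho^D)$.

These are valid probabilities. The first is at most $4\eta$, and the second is at most $8KD(9k^2)^D\eta=1$.

### 5.4 The end-to-end construction

Take the chain $\Gamma$ with the value of $g$ from Section 5.3. Lemma 6.2 below shows that it is a sealed $(\eta,\lambda^{-k})$-disguise. Let $c_\Gamma$ be its ack distribution.

**Real and fake failures.** For each secret of $\Gamma$, write its failure distribution as
$$\mu=(1-\eta)\,\mu^{\rm fake}+\eta\,\mu^{\rm real}, \tag{2}$$
where $\mu^{\rm fake}$ is $\mu$ conditioned on the hidden path being up. The hidden path is up with probability at least $1-\eta$, so the remainder $\mu^{\rm real}$ is a probability distribution.

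**The network $G$.** Replace every skeleton edge $e$ by a copy $\Gamma_e$ of $\Gamma$, with its own independent secret. The hidden path of $G$ follows $P$, and uses the hidden path of $\Gamma_e$ for each $e\in P$. A path $R$ of $G$ induces a skeleton path $\bar R$. We call $R$ blind if, for every $e\in\bar R\cap P$, we have $z(\bar R,e)<k$ and the part of $R$ inside $\Gamma_e$ is blind.

**One time step.** Draw $X$ and the flags. Independently, draw $j$ uniformly from $\{0,\dots,N\}$, and form the set $X^j$ of Section 3. If $j\ne0$, remove all flags. Then generate failures independently in each copy $\Gamma_e$:

- If $e\notin X^j$, nothing fails.
- If $e\in X^j\setminus P$, draw a level from $c_\Gamma$ and fail all edges of $\Gamma_e$ at that level.
- If $e\in X^j\cap P$ and $e$ is not flagged, draw the failures from $\mu^{\rm fake}$.
- If $e\in X^j\cap P$ and $e$ is flagged, draw them from $\mu^{\rm real}$.

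## 6. ANALYSIS OF OUR CONSTRUCTIONS

### 6.1 Analysis of the chain

CLAIM 6.1. *Let $R$ be a path with fewer than $k$ hits in a segment. For every level $i$ of the segment, the first failure of $R$ in the segment is at level $i$ with probability $u/(w+nu)$.*

PROOF. We show that the total weight of this event is $u$.

Suppose that $R$ has no hit at level $i$. Its edge there fails only in experiments of Type 2 or 3 with $a=i$. In those experiments nothing fails earlier. Their weight is $v+(u-v)=u$.

Now suppose that $R$ has a hit at level $i$, and has $z<k$ earlier hits in the segment. Type 3 contributes nothing. Type 1 contributes
$$\sum_\rho \frac{A(\rho)}{\rho^2}\,\rho(1-\rho)^z=E_A\!\left[\frac{(1-\rho)^z}{\rho}\right].$$
In Type 2, the blocked level must be one of the $z$ earlier hits. If there are $b$ hits strictly between the blocked level and level $i$, the contribution is $E_B[(1-\rho)^b]$. Each $b\in\{0,\dots,z-1\}$ occurs once. Since $A$ and $B$ agree on polynomials of these degrees, Type 2 contributes
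$$E_B\!\left[\sum_{b=0}^{z-1}(1-\rho)^b\right]=E_A\!\left[\sum_{b=0}^{z-1}(1-\rho)^b\right]=E_A\!\left[\frac{1-(1-\rho)^z}{\rho}\right].$$
The two contributions sum to $E_A[1/\rho]=u$. □

LEMMA 6.2. *The network $\Gamma$ is a sealed $(1/g,\lambda^{-k})$-disguise.*

PROOF. By (1), a segment draws Type 1 or Type 2 with probability
$$\frac{w+nv}{w+nu}\le\frac{w}{nu}+\frac vu\le\frac1{n\tau}+9k^4\tau=\frac{6k^2}{\sqrt n}=\frac\eta k .$$
If all $k$ segments draw Type 3, the hidden path is up. This proves (a).

Let $R$ be blind. The segments are independent, so Claim 6.1 determines the probability of each ack in $\{1,\dots,kn\}$. These probabilities depend on neither $R$ nor the secret.

Suppose that $R$ crosses all $k$ segments. They cannot all have drawn Type 3, because $R$ would then need a hit in each of them. Hence the final edge is down. All the remaining probability therefore goes to the ack $\ell$. This proves (b), and shows that the disguise is sealed.

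Finally, a fixed path has at least $k$ hits with probability at most $\binom{kn}{k}(\lambda kn)^{-k}\le\lambda^{-k}$. This proves (c). □

### 6.2 Analysis of the skeleton

The following lemma is the central step. It shows that flagged failures are seen at the same rate however the path arrives, provided that it makes fewer than $k$ correct choices on the way.

LEMMA 6.3. *Fix the preferred branches. Let $e\in P$, and let $R$ be a skeleton path through $e$ with $z(R,e)<k$. In the experiment of Section 5.3,*
$$\Pr[\,e\text{ is flagged, and }R\text{ avoids }X\text{ before }e\,]=\eta .$$

PROOF. Write $z=z(R,e)$ and $h=|W(e)|$. A flag requires $U_e$, and on this event every bundle of $W(e)$ is processed.

The exit edges added by $I_1(e),\dots,I_D(e)$ lie at the level of $e$ or later, so they do not affect $R$ before $e$. Hence, on $U_e$, the path $R$ crosses a bundle $J\in W(e)$ without meeting $X$ exactly in the following cases:

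- $R$ takes the preferred branch of $J$, and $J$ is not active;
- $R$ takes another branch of $J$, and $J$ is not blocked.

Given $\rho$, the states of these $h$ bundles and of $I_1(e),\dots,I_D(e)$ are independent.

*Heads.* Here $\rho=1$, so every bundle that is not blocked is active. If no bundle of $W(e)$ is blocked, then $R$ crosses them all exactly when $z=0$. The contribution is
$$\frac12\,(1-\sigma)^D(1-\sigma)^h\cdot\mathbf 1[z=0]\cdot\frac{2\eta}{\pi_e}=\eta\cdot\mathbf 1[z=0].$$

*Tails.* The unique blocked bundle of $W(e)$ must be one of the $z$ bundles in which $R$ takes the preferred branch. So this case contributes nothing when $z=0$. When $z\ge1$, the other $z-1$ such bundles must be idle, and the remaining $h-z$ bundles must not be blocked. The contribution is
$$\frac12\,E_{\rho\sim\gamma}\!\left[\big((1-\sigma)\rho\big)^D\cdot z\sigma(1-\sigma)^{h-1}(1-\rho)^{z-1}\cdot\frac{2\eta(1-\sigma)}{\pi_e\sigma\rho^D}\right]
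=\eta\,E_{\rho\sim\gamma}\!\left[z(1-\rho)^{z-1}\right].$$
By Theorem 4.1, this equals $\eta\int_0^1z(1-\rho)^{z-1}d\rho=\eta$.

Thus the total is $\eta$, both for $z=0$ and for $1\le z<k$. □

### 6.3 Analysis of end-to-end

LEMMA 6.4. *The network $G$ is a $\big(1/(N+1),\,2\lambda^{-k}\big)$-disguise, with $c(\infty)=1/(N+1)$.*

PROOF. *(a)* The hidden path can fail only inside a flagged copy. Flags are present only when $j=0$, which has probability $1/(N+1)$.

*(b)* Fix all the secrets, and let $R$ be blind. We first check that, for each $e\in\bar R$, the path $R$ meets a failure in $\Gamma_e$ exactly when $e\in X^j$. This is immediate for $e\notin P$. For $e\in P$, the part of $R$ in $\Gamma_e$ is blind and $\Gamma$ is sealed, so this part is down with probability one under $\mu$. By (2), the same holds under both $\mu^{\rm fake}$ and $\mu^{\rm real}$.

It follows that $R$ is stopped in the copy at skeleton level $\mathrm{ack}(\bar R,X^j)$, or is connected if this value is $\infty$. By Claim 3.2, the value is uniform on $\{1,\dots,N,\infty\}$.

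Condition on $\mathrm{ack}(\bar R,X^j)=i<\infty$, and let $e$ be the edge of $\bar R$ at level $i$. If $e\notin P$, the position of the first failure inside $\Gamma_e$ has distribution $c_\Gamma$ by construction. If $e\in P$, then flags require $j=0$, and Lemma 6.3 gives
$$\Pr[\,e\text{ is flagged}\mid \mathrm{ack}(\bar R,X^j)=i\,]=\frac{\eta/(N+1)}{1/(N+1)}=\eta .$$
The conditional distribution of the failures in $\Gamma_e$ is therefore $(1-\eta)\mu^{\rm fake}+\eta\mu^{\rm real}=\mu$. Since the part of $R$ in $\Gamma_e$ is blind, the position again has distribution $c_\Gamma$.

Hence, for $1\le i\le N$ and $1\le a\le\ell$, the ack of $R$ equals $(i-1)\ell+a$ with probability $c_\Gamma(a)/(N+1)$. It equals $\infty$ with probability $1/(N+1)$. This distribution depends on neither $R$ nor the secrets.

*(c)* Fix a path $R$ and an edge $e\in\bar R$. Consider three events:

- $e\in P$. This has probability $q^{-D}$, and depends only on the preferred branches of $I_1(e),\dots,I_D(e)$.
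- $z(\bar R,e)\ge k$. This has probability at most $\binom{KD}{k}q^{-k}\le\lambda^{-k}$, and depends only on the preferred branches of the bundles in $W(e)$.
- The part of $R$ in $\Gamma_e$ is not blind. This has probability at most $\lambda^{-k}$, and depends only on the secret of $\Gamma_e$.

The first event is independent of the other two. Summing over the $N$ edges of $\bar R$, the probability that $R$ is not blind is at most $Nq^{-D}\cdot2\lambda^{-k}\le2\lambda^{-k}$. □

PROOF OF THEOREM 2.2. Connect $k$ independent copies of $G$ in series, and call a path blind if it is blind in each copy. By Lemma 6.4, this is a $\big(k/(N+1),\,2k\lambda^{-k}\big)$-disguise with $c(\infty)=(N+1)^{-k}\le2^{-k}$. Lemma 4.3 then gives statements 2 and 3. It remains to choose $K$ and check the size and statement 1.

The network has $L=kN\ell$ levels. Since $k\ge2$,
$$\ell\le37k^7g^2=2368\,k^7K^2D^2(81k^4)^D\le K^2k^{19+13D}\le K^2k^{32D}.$$
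Therefore $L\le K^{D+2}k^{33D}$. The number of edges is at most
$$k\,(Kq)^D\,\lambda\ell^2=kN^2(\lambda D)^D\lambda\ell^2\le L^2(\lambda D)^{D+1}.$$

Put $x=\sqrt{\log H/\log k}$ and $\psi=\sqrt{\log H\log k}$. Then $\log H=x\psi$ and $\psi=x\log k\ge x$. The assumption $\Lambda\le H$ says that $x\ge135$. We have $D=\lceil x\rceil\le2x$, so $k^{33D}\le2^{66\psi}$. Choose
$$K=\lfloor y\rfloor,\qquad\text{where } y=\big(H/k^{33D}\big)^{1/(D+2)} .$$
Then $L\le H$. Also $\log y\ge(x-66)\psi/(x+3)\ge\psi/2$, so $K\ge2$ and $K\ge y/2$. Using $K\le H^{1/x}=2^\psi$ and $D+2\le2\psi$, we get
$$N=\frac{K^{D+2}}{K^2}\ge\frac{H}{2^{66\psi}\cdot2^{D+2}\cdot2^{2\psi}}\ge H\,2^{-70\psi}.$$
Since $k\le2^\psi$, the hidden path is down with probability at most $k/(N+1)\le2^{71\psi}/H\le\Lambda/H$.

Finally, append a path of $H-L$ edges that never fail. The resulting network is series-parallel, has exactly $H$ levels, and has at most $H^2(\lambda D)^{D+1}$ edges. □

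PROOF OF THEOREM 2.3. Apply Theorem 2.2 with $\lambda=2$ and $k=\lceil3H^\delta\rceil$. For large $H$ we have $\Lambda\le H^\varepsilon$. Also $D\le\lceil\delta^{-1/2}\rceil$, so there are $O_\varepsilon(H^2)$ edges. The probability of being connected at least once in the first $2^{H^\delta}$ steps is at most
$$2^{H^\delta}(2k+1)2^{-k}\le2^{-H^\delta}$$
for large $H$. □

PROOF OF THEOREM 2.4. Apply Theorem 2.2 with $k=\lceil\log H\rceil$. For large $H$ we have $\Lambda\le H$, $2^{-k}\le1/8$ and $k>C(D+1)$.

Fix such an $H$. The horizon $T=\lceil f(H)m^C\rceil$ is $O(\lambda^{C(D+1)})$ as a function of $\lambda$. We may therefore choose $\lambda$ so large that $2kT\lambda^{-k}\le1/8$. Then $E[\mathtt{Bcost}(ALG)]\ge3/4$, while $E[\min_P\mathtt{Bcost}(P)]\le\Lambda/H$. Averaging Definition 2.1 over the failure sequences gives
$$\tfrac34\le\alpha(H)\,\Lambda/H+\tfrac14 .$$
Hence $\alpha(H)\ge H/(2\Lambda)$, where $\Lambda=2^{O(\sqrt{\log H\log\log H})}$. □

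### 6.4 Analysis of broadcast trees

PROOF OF THEOREM 2.5. Fix an integer $k\ge2$ with $k>C$, and put $g=\lfloor\sqrt{H/(74k^7)}\rfloor$. For large $H$ we have $g\ge2$, and the chain $\Gamma$ of Section 5.2 has $\ell\le H/2$ levels. Append $H-\ell$ edges that never fail. The resulting network has $m\le\lambda H^2$ edges.

Each level of this network consists of parallel edges between two consecutive nodes. A spanning tree rooted at $s$ is therefore just a path, and the set of nodes reached is equivalent to the ack of that path.

A disconnected path loses between $H/2$ and $H$ nodes. By Lemma 6.2, the hidden tree has expected cost at most $H/g$. By Lemmas 6.2 and 4.3, the algorithm has expected average cost at least $(H/2)(1-T\lambda^{-k})$. Since $T=\lceil f(H)m^C\rceil$ and $k>C$, this is at least $3H/8$ for large $\lambda$. Therefore
$$\frac{3H}8\le\alpha(H)\,\frac Hg+\frac H8,$$
and so $\alpha(H)\ge g/4=\Omega_C(\sqrt H)$. □
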